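# Prescribed-Order $H_\infty$ Synthesis Is NP-Hard on Every Proper Frequency Band

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fix a finite union $I$ of frequency intervals other than the whole axis, and minimize the closed-loop peak gain on $I$ over stabilizing controllers of prescribed order. We prove that the optimal value is NP-hard to approximate, even within an exponential factor, in three cases where standard $H_\infty$ synthesis is convex. These are state feedback of any polynomially bounded order, and sensitivity minimization and filtering at any polynomially bounded order not below that of the plant. One scalar channel suffices. For static state feedback with a vector disturbance, a polynomial gap persists for data of polynomial magnitude, and sublevel sets can have exponentially many components.

We also show how to recover convexity by raising the order. For disjoint closed bands, under rank conditions on the bands, explicit weights give one standard $H_\infty$ problem whose solution matches every controller of order $k$ up to $\varepsilon$. Relative to the closed-loop order, the overhead is linear in the channel dimensions and polylogarithmic in the order, the conditioning and $1/\varepsilon$.

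**Keywords:** $H_\infty$ synthesis, multiband design, generalized KYP lemma, state feedback, full-order synthesis, NP-hard problems, weighting functions.

## 1 Introduction

This work concerns the complexity of minimizing the multiband objective

$$f(K)=\max_{i=1,\dots,N}\|T_{w^i\to z^i}(K)\|_{I_i},\qquad \|T\|_I=\sup_{\omega\in I}\overline\sigma\,(T(j\omega)),\tag{1}$$

over stabilizing controllers $K$. For $N=1$ and $I_1=[0,\infty]$, state feedback and full-order output feedback synthesis reduce exactly to linear matrix inequalities (LMIs) [6, 11]. We ask whether this survives when the norm is taken over a smaller set of frequencies.

Band restricted objectives were already studied by Francis and Zames [5]. For a given controller and an interval $I$, the generalized KYP lemma of Iwasaki and Hara [9] expresses a bound on $\|T\|_I$ by an exact LMI. For synthesis, the same authors derived multiplier conditions for static gains [8] and for controllers of the order of the plant [10]. These are sufficient in general, and exact for certain single frequency domain inequalities. Such an inequality does not imply stability, which has to be imposed as a further specification.

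Apkarian and Noll [2] pointed to the conservatism of the convex approach, even for state feedback, and to the cost of replacing bands by weighting functions. They proposed local nonsmooth optimization instead, and identified the stability constraint as the feature which separates (1) from standard $H_\infty$ synthesis. This leaves two questions:

- Is the conservatism an artifact of the known multipliers, or is it unavoidable?
- If it is unavoidable, how much additional controller order removes it?

Our main results show that it is unavoidable for efficient methods, unless P = NP, as soon as any interval is removed from the frequency axis. Theorem 4.1 treats static state feedback with data of polynomial magnitude. Theorem 5.1 treats scalar channels, with rational data of polynomial bit length and exponential gaps. It covers state feedback of any polynomially bounded order, and sensitivity minimization and filtering at polynomially bounded orders from the plant order upward. Theorem 6.1 gives an upper bound for the second question, for disjoint closed bands and under rank conditions.

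Earlier hardness results restrict the controller, by bounds on the gains [4], by static output feedback [1, 3, 13, 14], or by a reduced order [17]. In our instances the controller sees the whole state or has full order, so stabilization alone is easy. To our knowledge the complexity of these band restricted problems was open.

We borrow several devices. Placing small blocks at separate frequencies and comparing roots by Rouché's theorem is due to Löfberg [14] and to Barkai and Shames [3]. The treatment of large gains through the largest one follows [14], and blocks with two narrow stability windows appear in [3]. What is new is that a band constraint imposes structure on an unstructured controller, and that the surplus states of a high-order controller can be made useless. Section 6 uses Newman's product [16] and a Bernstein–Walsh type argument [18].

Section 2 states the problem and section 3 introduces the building block. Sections 4 and 5 contain the two reductions, and section 6 the convex design method.

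## Notation

We write $j=\sqrt{-1}$ and $h^*(s)=\overline{h(\bar s)}$. A nonzero polynomial, real or complex, is Hurwitz if its roots have negative real parts. The symbol $\|\cdot\|$ is the Euclidean or spectral norm. The distance to instability of a Hurwitz matrix is $\beta(A)=1/\|(sI-A)^{-1}\|_\infty$.

A *band* is a nonempty finite union of closed intervals of positive length in $[0,\infty]$. It is *proper* if it differs from $[0,\infty]$. Bands are fixed and are not part of the input of a decision problem. The positive constants $c$ and $C$, and those in $O(\cdot)$, depend only on the bands and may change from line to line.

## 2 Band restricted design with prescribed order

Consider a real plant of order $n$,

$$\begin{bmatrix}\dot x\\ z\\ y\end{bmatrix}=\begin{bmatrix}A&B_1&B_2\\ C_1&D_{11}&D_{12}\\ C_2&D_{21}&D_{22}\end{bmatrix}\begin{bmatrix}x\\ w\\ u\end{bmatrix},$$

with $w=(w^1,\dots,w^N)$ and $z=(z^1,\dots,z^N)$. A controller of order $k$ is a real system $K(s)=C_K(sI-A_K)^{-1}B_K+D_K$ with $A_K\in\mathbb R^{k\times k}$. It is stabilizing if the loop is well posed and internally stable. Put

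$$\gamma_k=\inf\{f(K): K\text{ stabilizing and of order }k\}.\tag{2}$$

Realizations need not be minimal, so lower orders are included. State feedback means $y=x$.

In sections 4 and 5 there is one channel $T=T_{w\to z}$ and one proper band $I$. We fix a rational frequency $\omega_0>0$ outside $I$, and a bounded closed interval $J\subset I$ of positive length. Note that

$$|\omega\pm\omega_0|\ge c\,(1+\omega)\qquad\text{for finite }\omega\in I.\tag{3}$$

## 3 A cubic with two stable positions

Let $\varphi(\tau)=\tau^3-3\tau$ and $\psi(\tau)=j(1-3\tau^2)$. For $\kappa\in\mathbb C$ put

$$\Phi_\kappa=\varphi+\kappa\psi=\tfrac{1+\kappa}{2}(\tau-j)^3+\tfrac{1-\kappa}{2}(\tau+j)^3 .$$

The cube roots of a nonzero number never lie in one closed half-plane bounded by a line through the origin. For this reason $\Phi_\kappa$ has a root in $\operatorname{Re}\tau>0$ unless $\kappa=\pm1$. We need a robust form of this fact. Let $\Omega=\{|\tau|\le14\}$.

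**Lemma 1** *Let $0<h\le1/100$, $\kappa\in\mathbb C^r$ and $\hat\kappa=\max_l|\kappa_l|$. Let $e_1,\dots,e_r$ be holomorphic near $\Omega$, with $|e_l|\le h^3(1+\hat\kappa)/6$ on $\Omega$.*

*(a) If no function $\Phi_{\kappa_l}+e_l$ vanishes in $\Omega\cap\{\operatorname{Re}\tau\ge h\}$, then there is $\sigma\in\{\pm1\}^r$ with $|\kappa_l-\sigma_l|\le h$ for all $l$.*

*(b) If $\kappa\in\{\pm1\}^r$, then each $\Phi_{\kappa_l}+e_l$ has three zeros in $\Omega\cap\{\operatorname{Re}\tau<h\}$.*

**Proof.** 1) We first prove (a) for a single number $\kappa$, assuming $|e|\le h^3(1+|\kappa|)$. Since $\Phi_\kappa^*=\Phi_{-\bar\kappa}$, we may suppose $\operatorname{Re}\kappa\ge0$. Then $q=(\kappa-1)/(\kappa+1)$ satisfies $|q|\le1$, and $|1+\kappa|\ge(1+|\kappa|)/\sqrt2$. With $\zeta=(\tau-j)/(\tau+j)$ we have

$$\Phi_\kappa=\tfrac{1+\kappa}2(\tau+j)^3(\zeta^3-q),\qquad \tau=j\,\frac{1+\zeta}{1-\zeta},\qquad \operatorname{Re}\tau=\frac{-2\operatorname{Im}\zeta}{|1-\zeta|^2}.$$

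Put $\varrho=|q|^{1/3}$ and suppose $\varrho\ge11h$. Some cube root $\zeta_0$ of $q$ has $\operatorname{Im}\zeta_0\le-\varrho/2$. On the disk $|\zeta-\zeta_0|\le\varrho/4$ we have $\operatorname{Im}\zeta\le-\varrho/4$, $|\zeta|\le5/4$ and

$$|1-\zeta|\ge\max\{1-5\varrho/4,\ \varrho/4\}\ge1/6 .$$

Hence $|\tau|<14$, $\operatorname{Re}\tau\ge\varrho/11\ge h$ and $|\tau+j|\ge8/9$ there. On the boundary of the disk, $|\zeta^3-q|\ge\frac\varrho4(\sqrt3\varrho-\frac\varrho4)^2\ge\varrho^3/2$, so that

$$|\Phi_\kappa|\ge(1+|\kappa|)\varrho^3/9>|e|.$$

Rouché's theorem gives a forbidden zero. Therefore $|q|<(11h)^3$, and $|\kappa-1|=2|q|/|1-q|\le h$.

2) Step 1 applies to an index with $|\kappa_l|=\hat\kappa$ and gives $\hat\kappa\le1+h$. Then $|e_l|\le h^3$ for all $l$, so step 1 applies to every index. This proves (a).

3) In case (b), $\Phi_{\kappa_l}=(\tau-\kappa_lj)^3$ and $|e_l|<h^3$. Apply Rouché's theorem on $|\tau-\kappa_lj|=h$. □

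## 4 Problem I: static state feedback

We consider minimization of the control effort on $I$ for the single-input plant

$$\dot x=Ax+B_1w+B_2u,\qquad z=u\in\mathbb R,\qquad u=Fx.\tag{4}$$

Without the stability constraint, $F=0$ would be optimal.

**Theorem 4.1** *Let $I$ be a proper band and $p\ge1$ an integer. There is a polynomial $b$ such that the following holds for plants (4) and thresholds $g>0$ given by fractions with numerators and denominators bounded by $b(n)$.*

*(a) It is NP-hard to distinguish between these two cases:*

- *some stabilizing $F$ satisfies $\|T(F)\|_I\le g$ and $\beta(A+B_2F)\ge1/b(n)$;*
- *every stabilizing $F$ satisfies $\|T(F)\|_I\ge n^pg$.*

*(b) For every $n$ divisible by $6$ there are such data for which $\{F\text{ stabilizing}:\|T(F)\|_I\le g\}$ has at least $2^{n/6}$ connected components.*

**Proof.** 1) *The plant.* Deciding whether a 3-uniform hypergraph has a 2-coloring without monochromatic edge is NP-complete [15]. Number the vertices $1,\dots,r_0$ and the edges $r_0+1,\dots,r$. For an edge $m=\{i,i',i''\}$ put $L_m(\kappa)=\kappa_i+\kappa_{i'}+\kappa_{i''}-\kappa_m$. Valid colorings correspond to vectors $\sigma\in\{\pm1\}^r$ annihilated by all $L_m$. We call these vectors solutions.

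Let $h=1/100$, and let $\epsilon\le c/r^2$ and $\delta\le c/r^3$ be reciprocals of integers, with $c$ small. Let $A_0$ be the companion matrix with $(\tau I-A_0)^{-1}\mathbf e_3=(1,\tau,\tau^2)^T/\varphi(\tau)$. Define

$$\mathbf A=\operatorname{diag}_{l\le r}\big(j(\omega_0+l\delta)I+\delta\epsilon(A_0-hI)\big),\qquad \mathbf B=\delta\epsilon\operatorname{col}(\mathbf e_3,\dots,\mathbf e_3).$$

Identify a row $v\in\mathbb C^{1\times3r}$ with the polynomials $v_l(\tau)=v_{l0}+v_{l1}\tau+v_{l2}\tau^2$. Let $V$ be the integer matrix for which $vV$ lists the numbers

$$v_{l1},\qquad v_{l2}+3v_{l0},\qquad L_m(v_{10},\dots,v_{r0}).$$

Then $\|V\|\le C\sqrt r$. With $\kappa_l=-jv_{l0}$, the coefficients of $v_l-\kappa_l\psi$ and the numbers $L_m(\kappa)$ are bounded in modulus by $\|vV\|$.

The plant is the real form of $\dot X=\mathbf AX+Vw+\mathbf Bu$, with $X$ and $w$ complex and $u$ real. Its order is $n=6r$. Real gains correspond linearly and bijectively to rows $v$ through $u=-2\operatorname{Re}(vX)$. We compute in the coordinates $(X,\bar X)$ and $(w,\bar w)$, which differ from the real ones by $\sqrt2$ times a unitary matrix.

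Put $\tau_l=(s-j(\omega_0+l\delta))/(\delta\epsilon)+h$. The return difference is

$$\Delta=1+H+H^*,\qquad H(s)=\sum_l v_l(\tau_l)/\varphi(\tau_l).$$

With $R(s)=(sI-\mathbf A)^{-1}$ we obtain

$$\overline\sigma(T(j\omega))^2=\frac{2\big(\|vR(j\omega)V\|^2+\|vR(-j\omega)V\|^2\big)}{|\Delta(j\omega)|^2}.\tag{5}$$

Since $\|\mathbf A-j\omega_0I\|\le Cr\delta$, inequality (3) gives, for finite $\omega\in I$,

$$R(\pm j\omega)=\frac{I+O(r\delta)}{j(\pm\omega-\omega_0)},\qquad|\Delta(j\omega)-1|\le C\sqrt r\,\delta\|v\|.\tag{6}$$

2) *A solution gives a good gain.* Let $\sigma$ be a solution and take $v_l=\sigma_l\psi$. Then $vV=0$ and $\|v\|\le C\sqrt r$. By (5) and (6),

$$\|T\|_I\le g:=C_0r^2\delta$$

for an integer constant $C_0$.

Write the closed-loop matrix as $D+E$, where $D$ consists of its $2r$ diagonal blocks. These are $j(\omega_0+l\delta)I+\delta\epsilon(\hat A_l-hI)$ and their conjugates, where $\hat A_l$ is the companion matrix of $(\tau-\sigma_lj)^3$. Moreover $\|E\|\le Cr\delta\epsilon$.

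Let $\operatorname{Re}s\ge0$ and $S=(sI-D)^{-1}$. The block of $S$ whose center is closest to $s$ has norm at most $C/(\delta\epsilon)$, and the others have norm at most $C/\delta$. As the diagonal blocks of $E$ vanish, $\|SES\|\le Cr/\delta$ and $\|(SE)^2\|\le Cr^2\epsilon\le1/2$. Hence

$$(sI-D-E)^{-1}=(I-(SE)^2)^{-1}(S+SES)$$

exists and has norm at most $C/(\delta\epsilon)$. The gain is therefore stabilizing, with $\beta\ge c\,\delta\epsilon$.

3) *A good gain gives a solution.* Let $v$ be stabilizing, and suppose that

$$\|vV\|\le c_0(1+\|v\|)/r\tag{7}$$

for a small constant $c_0$. From $\|v\|\le C(\sqrt r\,\hat\kappa+\|vV\|)$ we get $\|vV\|\le Cc_0(1+\hat\kappa)$, and then $\|v_l\|\le C(1+\hat\kappa)$ for every $l$.

When $\tau_l\in\Omega$, the local variables of all other blocks, conjugate blocks included, have modulus at least $1/(2\epsilon)$. Therefore

$$\varphi(\tau_l)\Delta=\Phi_{\kappa_l}(\tau_l)+e_l,\qquad|e_l|\le C(c_0+r\epsilon)(1+\hat\kappa).$$

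The zeros of this function are closed-loop eigenvalues, and $\operatorname{Re}s<0$ means $\operatorname{Re}\tau_l<h$. By Lemma 1(a), each $\kappa_l$ is within $h$ of a sign $\sigma_l$. The integer $L_m(\sigma)$ has modulus at most $4h+Cc_0<1$, so $\sigma$ is a solution.

If (7) fails, then (5) and (6) at a point of $J$ give

$$\|T\|_I\ge c\,\frac{\|vV\|-Cr^2\delta\|v\|}{1+\|v\|}\ge\frac{c_1}{r}.$$

Thus every stabilizing gain with $\|T\|_I<c_1/r$ has $\kappa$ within $h$ of a solution in each coordinate.

4) *Conclusion.* Choose $\epsilon$ and $\delta$ of inverse polynomial size with $n^pg\le c_1/r$. Steps 2 and 3 prove (a). For (b) take a hypergraph without edges. The continuous map $F\mapsto\kappa$ sends the sublevel set into $2^r$ disjoint closed polydisks, and its image meets each of them. ■

**Remark 4.2** 1) The two models of [2] replace stability by a lower bound on $\beta$, or by an upper bound on the spectral abscissa. The abscissa is at most $-\beta$. Part (a) therefore applies to both models, with margin $1/b(n)$.

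2) In the first case of (a), $\|T\|_\infty$ is polynomially bounded for the gain constructed in step 2. So the problem stays hard if a second, larger bound is imposed at all frequencies.

3) Part (b) needs no complexity assumption. It shows that the feasible gains are in general not a continuous image of a convex set, which excludes any analogue of the substitution $Y=FP$ that captures them all. See [12] for topological obstructions of this kind.

## 5 Problem II: scalar channels and dynamic controllers

The preceding argument uses many disturbance inputs to constrain a static gain. We now allow a single disturbance, and a controller which may have far more states than the plant.

The idea is as follows. The plant prescribes the values of $T$ at points close to $\pm j\omega_0$. To be very small on $I$, the function $T$ must have all its complex poles near these points, and none of its zeros. This turns the design problem into interpolation by a Hurwitz polynomial.

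We reduce from the NP-complete problem PARTITION [7]. Given positive integers $m_1,\dots,m_r$ with $r\ge2$, it asks for $\sigma\in\{\pm1\}^r$ with $\sum m_l\sigma_l=0$. Let $L$ be the bit length of the instance. Fix an integer $d\ge6r+2$ and put $D=\lfloor d/2\rfloor$.

Two small parameters $\eta$ and $\delta$ will be chosen, in this order. The symbols $C_1$ and $C_2$ denote bounds of the form $2^{\operatorname{poly}(L+d)}$. The polynomial depends only on $I$ and may change from line to line. Bounds $C_1$ are fixed before $\eta$, and bounds $C_2$ after $\eta$ but before $\delta$.

### 5.1 Interpolation by Hurwitz polynomials

Put $h=1/(100\sum m_l)$ and $\epsilon_l=\epsilon\,m_l(1+l^2)$. Here $\epsilon=1/C_1$ is chosen so that $\hat\epsilon=\max_l\epsilon_l\le ch^3/r$, with $c$ small. Define

$$\tau_l=\frac{t-jl}{\epsilon_l}+h,\qquad a(t)=\prod_{l=1}^r\epsilon_l^3\varphi(\tau_l),\qquad b(t)=\prod_{l=1}^r\epsilon_l^2\big(\tau_l^2-\tfrac13\big).$$

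The polynomials $a$ and $b$ are monic, of degrees $3r$ and $2r$, with coefficients in $\mathbb Q(j)$.

Let $Z$ be the set of the $2r+2$ zeros of $(t^2-1)b(t)$. They lie in the disk $\mathcal B=\{|t|\le r+1\}$ and off the imaginary axis. Their mutual distances, and the values of $|a|$ on $Z$, lie between $1/C_1$ and $C_1$.

**Lemma 2** *There is $\rho=1/C_1$ with the following properties.*

*(a) If the instance is solvable, there is a polynomial $\chi_0$ of degree $3r$ which equals $a$ on $Z$. Its coefficients are bounded by $C_1$, and the leading one is within $1/100$ of $1$. If $e$ is a polynomial with $|e|\le\rho$ on $\mathcal B$, then $\chi_0+e$ has $3r$ zeros in $\mathcal B\cap\{\operatorname{Re}t<0\}$.*

*(b) Otherwise no Hurwitz polynomial $\chi$ of degree at most $3r$ satisfies $|\chi-a|\le\rho$ on $Z$.*

**Proof.** 1) Any polynomial $y$ of degree at most $r$ can be written as

$$y(t)=\Big(y_\infty-3j\sum_l\frac{\epsilon_l\kappa_l}{t-jl}\Big)\prod_l(t-jl).$$

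Since $(1-jl)^{-1}+(1+jl)^{-1}=2/(1+l^2)$, the conditions $y(1)=y(-1)=0$ are equivalent to

$$y_\infty=3j\sum_l\frac{\epsilon_l\kappa_l}{1-jl},\qquad\sum_lm_l\kappa_l=0.\tag{8}$$

They imply $|y_\infty|\le3r\hat\epsilon\hat\kappa$.

2) Assume (8), and let $\tau_l\in\Omega$. The polynomial $a_l=a/\varphi(\tau_l)$ has modulus at least $1/C_1$ there, and

$$\frac{by}{a_l}=\big(\tau_l^2-\tfrac13\big)\Big[-3j\kappa_l+(\tau_l-h)\Big(y_\infty-3j\sum_{i\ne l}\frac{\epsilon_i\kappa_i}{t-ji}\Big)\Big]\prod_{i\ne l}\frac{(\tau_i-h)(\tau_i^2-\frac13)}{\varphi(\tau_i)}.$$

For $i\neq l$ we have $|t-ji|\ge1/2$ and $|\tau_i|\ge1/(2\hat\epsilon)$. The product is thus $1+O(r\hat\epsilon)$, and for any polynomial $e$,

$$\frac{a+by+e}{a_l}=\Phi_{\kappa_l}(\tau_l)+O\big(r\hat\epsilon\hat\kappa+C_1\max_{\mathcal B}|e|\big).\tag{9}$$

The error meets the hypothesis of Lemma 1 once $\max_{\mathcal B}|e|\le1/C_1$.

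3) For (a), let $\kappa$ be a solution, define $y$ by (8), and put $\chi_0=a+by$. Its leading coefficient is $1+y_\infty$. By (9) and Lemma 1(b), $\chi_0+e$ has three stable zeros in each of the $r$ disjoint disks $\{\tau_l\in\Omega\}$.

4) For (b), suppose $\chi$ exists, and let $e$ be the Lagrange interpolant of $\chi-a$ on $Z$. Then $|e|\le C_1\rho$ on $\mathcal B$, and $\chi=a+by+e$ with $\deg y\le r$ and $y(\pm1)=0$. Lemma 1(a) gives signs $\sigma_l$ within $h$ of $\kappa_l$. By (8), $|\sum m_l\sigma_l|\le1/100$. This integer is zero, a contradiction. □

### 5.2 Absorbing the surplus degree

One additional node makes all roots beyond the first $3r$ useless. Put

$$M=D-3r\ge1,\qquad\chi_*(t)=(1+\eta t)^Ma(t),\qquad Z'=Z\cup\{1/\eta\}.$$

**Lemma 3** *For $0<\eta\le1/C_1$ the following holds.*

*(a) If the instance is solvable, some Hurwitz polynomial $\chi_+$ of degree $D$ equals $\chi_*$ on $Z'$. Its roots have modulus at most $2/\eta$, and its leading coefficient has modulus at least $\eta^M/2$.*

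*(b) Otherwise no Hurwitz polynomial $\chi$ of degree at most $D$ satisfies $|\chi/\chi_*-1|\le\sqrt\eta$ on $Z'$.*

**Proof.** 1) Take $\chi_0$ from Lemma 2, with leading coefficient $1+y_\infty$, and put

$$\chi_1=(1+\eta t)\chi_0+\lambda\,t^{r-1}(t^2-1)b(t).$$

Choose $\lambda$ so that $\chi_1(1/\eta)=2a(1/\eta)$. Then $\chi_1=(1+\eta t)a$ on $Z'$. Comparing leading terms gives $\lambda=\eta(-2y_\infty+O(C_1\eta))$.

The polynomial $\chi_1$ has degree $3r+1$ and leading coefficient $\eta(1-y_\infty+O(C_1\eta))$. On $\mathcal B$ it differs from $\chi_0$ by $O(C_1\eta)$, so it has $3r$ stable roots there. On the circle $|u+1|=1/2$,

$$\eta^{3r}\chi_1(u/\eta)=u^{3r}\big[(1+u)+y_\infty(1-u)\big]+O(C_1\eta).$$

By Rouché's theorem the last root satisfies $|\eta t+1|<1/2$. Hence $\chi_+=(1+\eta t)^{M-1}\chi_1$ proves (a).

2) Suppose $\chi$ as in (b) exists. Taking the product over its roots $\xi$, we find

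$$\prod_\xi\frac{|1/\eta-\xi|}{|1-\xi|}=\Big|\frac{\chi(1/\eta)}{\chi(1)}\Big|\le C_1\eta^{-3r}.$$

Since $\operatorname{Re}\xi<0$, each factor is at least $\max\{1,\,1/(\eta|1-\xi|)\}$. Consequently at most $3r$ roots lie within distance $R=(2C_1\eta)^{-1/(3r+1)}$ of $1$.

Divide $\chi$ by the factors $1-t/\xi$ of all other roots. The quotient is Hurwitz and has degree at most $3r$. On $Z$ it equals

$$a\cdot\big(1+O(Dr/R+Dr\eta+\sqrt\eta)\big).$$

For $\eta\le1/C_1$ this contradicts Lemma 2(b). □

We now fix such an $\eta=1/C_1$, small enough that also $\eta\le c/d^2$.

### 5.3 From interpolation to the band

Let $\delta\le c\eta^2$ be a positive rational, and put $s_z=j\omega_0+\delta z$ for $z\in Z'$. Define

$$\mu(s)=\prod_{z\in Z'}(s-s_z)(s-\bar s_z),\qquad n_0=\deg\mu=4r+6.$$

The zeros of $\mu$ are simple. Let $\Theta$ be the real polynomial of degree less than $n_0$ with $\Theta(s_z)=1/\chi_*(z)$ for all $z\in Z'$.

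The polynomial $\prod_z(s-s_z)$ has coefficients in $\mathbb Q(j)$, and $\Theta$ is determined by congruences modulo this polynomial and its conjugate. So $\mu$ and $\Theta$ have rational coefficients. Linear algebra computes them in time polynomial in $L$, $d$ and the bit length of $\delta$.

**Lemma 4** *(a) If the instance is solvable, there is a real monic Hurwitz polynomial $\chi$ of degree $d$ with*

$$|\chi(j\omega)|\ge c^d(1+\omega)^d\qquad\text{for finite }\omega\in I,$$

*and with the following property. For each $0\le i\le d$ there is a real multiple $\nu$ of $(s+2)^i$, of degree less than $i+n_0$, such that $\nu\equiv\Theta\chi \pmod\mu$ and the coefficients of $\nu$ are bounded by $C_2\delta^D$.*

*(b) If the instance is not solvable, let $\chi$ be real and Hurwitz of degree at most $d$. Then every $\nu$ of degree at most $2d$ with $\nu\equiv\Theta\chi\pmod\mu$ satisfies*

$$\|\nu/\chi\|_J\ge\delta^{D-1}/C_2 .$$

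**Proof.** 1) Take $\chi_+$ from Lemma 3, with leading coefficient $\lambda_+$. Put

$$X(s)=\frac{\delta^D}{\lambda_+}\,\chi_+\Big(\frac{s-j\omega_0}\delta\Big),\qquad\chi=XX^*(s+1)^{d-2D}.$$

The roots of the monic polynomial $X$ are stable and within $2\delta/\eta$ of $j\omega_0$. So (3) gives the lower bound on $|\chi|$.

Write $\nu=(s+2)^i\tilde\nu$. The congruence says that $\tilde\nu$ interpolates

$$G(s)=\delta^D\lambda_+^{-1}X^*(s)(s+1)^{d-2D}(s+2)^{-i}$$

at the points $s_z$, and $G^*$ at their conjugates. Use the disks of radius $\min\{1,\omega_0/2\}$ about $\pm j\omega_0$, and let $\tilde G$ be $G$ on the upper one and $G^*$ on the lower one. On their boundaries $|\tilde G|\le C_2\delta^D$ and $|\mu|\ge c^{n_0}$. Hermite's formula

$$\tilde\nu(s)=\frac1{2\pi j}\oint\frac{\mu(\xi)-\mu(s)}{\xi-s}\,\frac{\tilde G(\xi)}{\mu(\xi)}\,d\xi$$

now bounds the coefficients of $\tilde\nu$. The interpolant is real by symmetry. This proves (a).

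2) In case (b) we claim that $\nu$ has a zero $\zeta_0$ with $|\zeta_0-j\omega_0|\le\delta/\eta^2$. Suppose not. As $|z|\le1/\eta$ on $Z'$, we then have $\nu(s_z)/\nu(j\omega_0)=1+O(d\eta)$.

Factor $\chi=\chi^{\rm up}\chi^{\rm low}$, where $\chi^{\rm up}$ collects the roots with positive imaginary part. Since $\chi$ is real, $\deg\chi^{\rm up}\le D$. The other roots are at distance at least $\omega_0$ from $j\omega_0$, so $\chi^{\rm low}(s_z)/\chi^{\rm low}(j\omega_0)=1+O(d\eta)$.

The relation $\nu(s_z)=\chi(s_z)/\chi_*(z)$ now shows that a constant multiple of $\chi^{\rm up}(j\omega_0+\delta t)$ equals $\chi_*\cdot(1+O(d\eta))$ on $Z'$. This contradicts Lemma 3(b).

3) The node $s_1=j\omega_0+\delta$ lies in the right half-plane, and $|\nu(s_1)/\chi(s_1)|=1/|\chi_*(1)|\ge1/C_2$. Choose $\omega\in J$ such that $j\omega$ is at distance at least $c/d$ from all zeros of $\nu$. With $\zeta$ and $\xi$ running over the roots of $\nu$ and $\chi$,

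$$\Big|\frac{\nu}{\chi}(j\omega)\Big|=\Big|\frac\nu\chi(s_1)\Big|\ \prod_\zeta\frac{|j\omega-\zeta|}{|s_1-\zeta|}\ \prod_\xi\frac{|s_1-\xi|}{|j\omega-\xi|}.$$

Since $|j\omega-s_1|\le C$, a factor with numerator $x$ is at least $x/(x+C)$.

Thus every factor of the first product is at least $c/d$. By step 2, the factor of $\zeta_0$ is at least $c\eta^2/\delta$. In the second product, stability gives $|s_1-\xi|\ge\delta$, so each of the at most $D$ roots of $\chi^{\rm up}$ contributes at least $c\delta$. Every other root contributes at least $c$. Multiplying these bounds proves (b). □

### 5.4 Construction of the plants

**Theorem 5.1** *Let $I$ be a proper band and $p\ge1$ an integer. Let $k(n)$ be a polynomially bounded order, computable in time polynomial in $n$. Given a rational plant of order $n$ with scalar $u,w,z$, and a rational $g>0$, it is NP-hard to distinguish*

$$\gamma_{k(n)}\le g\qquad\text{from}\qquad\gamma_{k(n)}\ge2^{n^p}g .$$

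*This holds within each of the following classes.*

*(a) State feedback, for any $k(n)\ge0$. One may require that $A$ is Hurwitz, $(A,B_2)$ is controllable, $D_{11}=0$, $D_{12}=1$, and the channel $u\to z$ has no imaginary zeros.*

*(b) Sensitivity minimization, $T=(1+GK)^{-1}$ with $G$ scalar and biproper, for $k(n)\ge n$.*

*(c) Filtering, $T=G_1+KG_2$ with $G_1,G_2$ scalar and stable and $K$ stable, for $k(n)\ge n$.*

**Proof.** In each class we first choose $n$, then $k=k(n)$ and $d$. We construct a plant and a rational $\Lambda>0$ such that

$$\gamma_k\le\Lambda C_2\delta^D\ \text{ for solvable instances},\qquad\gamma_k\ge\Lambda\delta^{D-1}/C_2\ \text{ otherwise}.\tag{10}$$

It then suffices to put $g=\Lambda C_2\delta^D$ and to take $\delta\le2^{-n^p}C_2^{-2}$ of polynomial bit length. All data will be computable in time polynomial in $L$.

1) *State feedback: the plant.* Let $n=6r+2\ge n_0$, $d=n+k$ and $\Lambda=1$. Put

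$$q=(s+1)^n,\qquad H=(s+2)^{n-n_0},\qquad\nu_2=H\mu.$$

Let $\nu_1$ be the multiple of $H$ of degree less than $n$ with $\nu_1\equiv q\Theta\pmod\mu$. Realize $z=(\nu_1w+\nu_2u)/q$ in observer canonical form. As $\nu_2$ and $q$ are coprime, $(A,B_2)$ is controllable. The other properties in (a) are clear, and $B_1\ne0$ because $\nu_1\neq0$.

Let $\chi$ be the closed-loop characteristic polynomial of a stabilizing controller of order $k$. Write $T=\nu/\chi$ and $T_{w\to u}=\nu_u/\chi$. Then

$$q\nu=\nu_1\chi+\nu_2\nu_u.\tag{11}$$

Hence $\nu\equiv\Theta\chi\pmod\mu$, and Lemma 4(b) gives the second half of (10).

2) *State feedback: the controller.* For a solvable instance take $\chi$ and $\nu$ from Lemma 4(a), with $i=n-n_0$. Then $\|\nu/\chi\|_I\le C_2\delta^D$, and we must realize this closed loop.

As $n$ is even, $\chi=\chi'\chi''$ with real monic factors of degrees $n$ and $k$. Choose $F$ such that $A+B_2F$ has characteristic polynomial $\chi'$. With $u=Fx+u'$ we get

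$$z=(\nu_0w+\nu_2u')/\chi',\qquad\deg\nu_0<n.$$

Identity (11) for the static gain $F$ gives $q\nu_0\equiv\nu_1\chi'\pmod{\nu_2}$. Also $q\nu\equiv\nu_1\chi$ modulo both $H$ and $\mu$. Therefore $\nu_2$ divides $\nu-\nu_0\chi''$, and

$$Q=\frac{(\nu-\nu_0\chi'')/\nu_2}{\chi''}$$

is strictly proper. The choice $u'=Qw$ gives $T=\nu/\chi$. If $k=0$, then $Q=0$ and $F$ is the required controller.

If $k>0$, realize $Q$ as $\dot\xi=A_Q\xi+B_Qw$, $u'=C_Q\xi$, where $A_Q$ has characteristic polynomial $\chi''$. Take a row $\ell$ with $\ell B_1=1$, and put $x_K=\xi-B_Q\ell x$. Then

$$\dot x_K=A_Q(x_K+B_Q\ell x)-B_Q\ell(Ax+B_2u),\qquad u=Fx+C_Q(x_K+B_Q\ell x).$$

This is a state feedback controller of order $k$. In the coordinates $(x,\xi)$ the closed loop is block triangular, with characteristic polynomial $\chi$. This proves (10) for class (a).

3) *Sensitivity.* Let $n=n_0$ and $d=n+k\ge8r+12$. Let $U$ be the inverse of $\Theta$ modulo $\mu$, of degree less than $n$. By (3) we have $|\mu(j\omega)|\ge c^n(1+\omega)^n$ on $I$. So we can compute an integer $\Lambda$ of polynomial bit length with $|U(j\omega)|\le\Lambda|\mu(j\omega)|/2$ on $I$. Put

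$$q=\Lambda\mu+U,\qquad G=\mu/q.$$

This fraction is irreducible, and $|q(j\omega)|/(\Lambda(1+\omega)^n)$ lies between $c^n$ and $C^n$ on $I$.

Write a controller of order $k$ as $K=\nu_K/q_K$, where $q_K$ is a nonzero constant multiple of $\det(sI-A_K)$. It is stabilizing exactly when $\chi=qq_K+\mu\nu_K$ is Hurwitz of degree $d$. Then $T=qq_K/\chi$ and $q_K\equiv\Theta\chi\pmod\mu$. Lemma 4(b) gives the second half of (10).

For a solvable instance take $\chi$ and $\nu$ from Lemma 4(a) with $i=0$, and put

$$q_K=\nu+\delta^Ds^{k-n}\mu,\qquad\nu_K=(\chi-qq_K)/\mu .$$

Here $q_K$ has degree exactly $k$ and coefficients bounded by $C_2\delta^D$, while $\nu_K$ is a polynomial of degree at most $k$. This controller is stabilizing and gives the first half of (10).

4) *Filtering.* Let $n=6r+2$, $d=k$ and $\Lambda=1$. Take $q$, $H$ and $\nu_2$ as in step 1. Let $\nu_1$ be the multiple of $H$ of degree less than $n$ with $\nu_1\equiv\Theta\pmod\mu$, and put $G_1=\nu_1/q$, $G_2=\nu_2/q$.

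A stable filter $K=\nu_K/\chi$ of order $k$ gives $T=\nu/(q\chi)$ with $\nu=\nu_1\chi+\nu_2\nu_K$. Here $\nu\equiv\Theta\chi\pmod\mu$ and $\deg\nu\le2d$. As $|q(j\omega)|\le C^n$ on $J$, Lemma 4(b) gives the second half of (10).

For a solvable instance take $\chi$ and $\nu$ from Lemma 4(a) with $i=n-n_0$. Then $\nu_K=(\nu-\nu_1\chi)/\nu_2$ is a polynomial of degree less than $k$. Since $|q(j\omega)|\ge1$, the first half of (10) follows. ■

**Remark 5.2** 1) For $I=[0,\infty]$ all three classes reduce to LMIs of polynomial size [6, 11]. The whole axis is therefore the only band which escapes the theorem.

2) The plants of Theorem 5.1 have exponentially separated scales, so the result is not strong NP-hardness. Theorem 4.1 is free of this restriction, but covers only static gains.

## 6 Convex design with increased order

We return to $N$ multivariable channels. We assume that the bands $I_1,\dots,I_N$ are proper and pairwise disjoint, that the plant is stabilizable and detectable, and that $D_{22}=0$.

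In the observer-based Youla parametrization [19], the closed loops from $w$ to $z$ of the stabilizing controllers are

$$T(Q)=T_1+T_2QT_3,\qquad Q\in RH_\infty,$$

with diagonal blocks $T^i(Q)=T_1^i+T_2^iQT_3^i$. A controller of order $k$ has a parameter $Q$ of McMillan degree at most $d:=n+k\ge1$.

We use the variable $\lambda=(1-s)/(1+s)$, so that stable functions have no poles in the closed unit disk. The frequencies $\pm I_i$ become a finite union $E_i$ of arcs of the unit circle $\mathbb T$. The endpoints of these arcs differ from $\pm1$. Our hypothesis on the plant is the following, for some $\Gamma\ge2$.

**(R)** *The functions $T_1,T_2,T_3$ and their derivatives have norm at most $\Gamma$ on $\mathbb T$. At each point of $E_i$, the matrix $T_2^i$ has a left inverse and $T_3^i$ has a right inverse, both of norm at most $\Gamma$.*

### 6.1 Growth away from a band

**Lemma 5** *Let $F$ be a rational matrix of degree at most $d$ without poles in the closed disk. Let $\mathcal A\ne\mathbb T$ be a closed arc with harmonic measure $\varpi>0$ at a point $\lambda$ of the open disk. Then*

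$$\|F(\lambda)\|\le\cot^d(\pi\varpi/4)\,\max_{\mathcal A}\|F\|.$$

**Proof.** After pairing with unit vectors we may assume that $F$ is scalar. Map the disk onto the upper half-plane so that $\mathcal A=[0,\infty]$ and $\lambda=e^{j\pi(1-\varpi)}$.

The function $F(\zeta^2)$ is bounded by $\max_{\mathcal A}|F|$ for real $\zeta$. It has at most $d$ poles in the upper half-plane, all in the second quadrant. Multiply it by the Blaschke product of these poles and apply the maximum principle at $\zeta_0=e^{j\pi(1-\varpi)/2}$. The modulus of each Blaschke factor at $\zeta_0$ is at least the pseudohyperbolic distance from $\zeta_0$ to the imaginary axis, which is $\tan(\pi\varpi/4)$. □

### 6.2 Weighting functions

Let $0<\varepsilon\le1$. With $c$ small and $C$ large, put

$$t=c\Big(\frac{\varepsilon}{d\,\Gamma^5}\Big)^2,\qquad R=6\Gamma^5(C/t^2)^d.$$

Let $E_i^t$ be the set of points of $\mathbb T$ within angular distance $t^2$ of $E_i$. These sets are pairwise disjoint.

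> **Construction of the weights**
>
> 1. Let $u_i$ be the real polynomial in $\operatorname{Re}\lambda$ of least degree which vanishes at angular distance $t^2/2$ outside each endpoint of $E_i$. Normalize it to be positive on $E_i$ with $\max_{\mathbb T}|u_i|=1$. Then $u_i\ge ct^2$ on $E_i$, and $u_i\le-ct^2$ outside $E_i^t$.
> 2. Take the least positive integers $M_1,M_2$ with $2^{-M_1}\le ct^2$ and $\rho:=9^{-M_2}\le(\varepsilon/(20R))^2$. Put
> $$\Pi(u)=\prod_{l=0}^{M_1}(u+2^{-l})^{2M_2}.$$
> 3. By spectral factorization, find a stable real rational $W_i$ with
> $$|W_i|^2=(1+\rho)\,\frac{\Pi(u_i)}{\Pi(u_i)+\Pi(-u_i)}\quad\text{on }\mathbb T.$$

In step 3 the numerator is nonnegative and the denominator is positive, so the Fejér–Riesz theorem applies. Let $W$ denote $\operatorname{diag}(W_iI)$, with the block sizes of $z$ or of $w$ as appropriate.

**Theorem 6.1** *Let the bands be proper and pairwise disjoint, and let the plant be stabilizable and detectable, with $D_{22}=0$, and satisfy (R). The weights $W_i$ depend only on the bands, $n+k$, $\Gamma$ and $\varepsilon$. They have order at most*

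$$n_W=C\,(n+k)\log^2\big((n+k)\Gamma/\varepsilon\big).$$

*Every stabilizing controller satisfies $f(K)\le\|WT(K)W\|_\infty$, and*

$$\inf_{K\text{ stabilizing}}\|WT(K)W\|_\infty\le\gamma_k+\varepsilon.\tag{12}$$

*Consequently, LMI synthesis for the weighted plant yields a stabilizing controller of order at most $n+(\dim w+\dim z)\,n_W$ with $f(K)\le\gamma_k+2\varepsilon$.*

**Proof.** 1) *The weights.* For $2^{-M_1}\le u\le1$, all ratios $|2^{-l}-u|/(2^{-l}+u)$ are at most $1$, and one of them is at most $1/3$. Hence $\Pi(-u)\le\rho\,\Pi(u)$, and

$$|W_i|^2\ge1\text{ on }E_i,\qquad|W_i|^2\le1+\rho\text{ on }\mathbb T,\qquad|W_i|^2\le\rho\text{ outside }E_i^t.\tag{13}$$

The first inequality gives $f(K)\le\|WT(K)W\|_\infty$. The order of $W_i$ is at most $CM_1M_2\le n_W$.

2) *A map into the disk.* Place a smooth nonnegative bump of mass one just inside each endpoint of each arc, symmetrically under conjugation. Let $\Psi$ be the Herglotz integral of their sum. It is smooth on the closed disk, has real Taylor coefficients, and satisfies $\operatorname{Re}\Psi\ge0$.

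On $\mathbb T$ the Herglotz kernel equals $j\cot((\theta-\theta')/2)$. If the bumps are close enough to their endpoints, the nearest bump dominates at each endpoint. Thus, on a fixed neighborhood in $\mathbb T$ of each endpoint, $\operatorname{Re}\Psi=0$ and $|\operatorname{Im}\Psi|\ge c$. The sign of $\operatorname{Im}\Psi$ is positive at the counterclockwise end of an arc and negative at the other end. The function $\Psi$ depends only on the bands. Put

$$\vartheta(\lambda)=\lambda\exp\big(-t^2-t\Psi(\lambda)\big).$$

Then $|\vartheta|\le e^{-t^2}$ and $|\vartheta(\lambda)-\lambda|\le Ct$ on the closed disk.

For $\lambda\in E_i^t$, let $\mathcal A_\lambda$ be the arc of points of $E_i$ within angular distance $\sqrt t$ of $\lambda$. Let $\varpi$ be its harmonic measure at $\vartheta(\lambda)$. The Poisson kernel gives

$$1-\varpi\le C\,\frac{1-|\vartheta(\lambda)|}{\operatorname{dist}(\vartheta(\lambda),\mathbb T\setminus\mathcal A_\lambda)}.$$

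If $\lambda$ lies in one of the fixed neighborhoods, the numerator is at most $t^2$. The denominator is then at least $ct$, because $\vartheta$ turns $\lambda$ into the arc by an angle of at least $ct$. Otherwise the numerator is at most $Ct$ and the denominator is at least $c\sqrt t$. In both cases $1-\varpi\le C\sqrt t$.

3) *Smoothing a competitor.* Let $Q$ have degree at most $d$ and objective value $\gamma$. If $\gamma>\Gamma$ we replace $Q$ by $0$, which is better. So assume $\gamma\le\Gamma$. By (R), $\|Q\|\le2\Gamma^3$ on every $E_i$.

Fix $\lambda\in E_i^t$ and put $F(\xi)=T_1^i(\lambda)+T_2^i(\lambda)Q(\xi)T_3^i(\lambda)$. By (R), $\|F\|\le\gamma+5\Gamma^5\sqrt t$ on $\mathcal A_\lambda$. Lemma 5 at the point $\vartheta(\lambda)$ gives

$$\|T^i(Q\circ\vartheta)(\lambda)\|\le e^{Cd\sqrt t}\big(\gamma+5\Gamma^5\sqrt t\big)\le\gamma+\varepsilon/4 .$$

A fixed arc of $E_1$ has harmonic measure at least $ct^2$ at every value of $\vartheta$. Lemma 5 therefore also gives $\|Q\circ\vartheta\|_\infty\le2\Gamma^3(C/t^2)^d$, and so $\|T(Q\circ\vartheta)\|_\infty\le R/2$.

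The function $Q\circ\vartheta$ is holomorphic in the disk and continuous on its closure, with real coefficients. Approximating it uniformly by real polynomials in $\lambda$, we find $Q_1\in RH_\infty$ with

$$\|T^i(Q_1)\|\le\gamma+\varepsilon/2\ \text{ on }E_i^t,\qquad\|T(Q_1)\|_\infty\le R.$$

4) *The weighted norm.* Each point of $\mathbb T$ lies in at most one set $E_i^t$. Separating the corresponding diagonal block and using (13), we obtain

$$\|WT(Q_1)W\|_\infty\le(1+\rho)(\gamma+\varepsilon/2)+2R\sqrt{\rho(1+\rho)}\le\gamma+\varepsilon .$$

This proves (12). The weights are stable, so the weighted plant is stabilizable and detectable. By [6], every level above the infimum in (12) is achieved by a controller of the order of the weighted plant, obtained from LMIs. ■

**Remark 6.2** 1) The instances of Theorem 5.1(c) satisfy (R) with $\log\Gamma$ polynomial in the input length. On these plants the optimum of order $k$ is NP-hard to approximate, while an LMI of polynomial size matches it up to an exponentially small error with a larger controller.

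2) The theorem does not cover bands which overlap or share an endpoint, as they do in the numerical example of [2].

## 7 Conclusion

The convexity of state feedback and full-order $H_\infty$ synthesis depends on the norm being taken over the whole frequency axis. On every proper band these problems are NP-hard, already for one scalar channel. Unless P = NP, no efficiently checkable synthesis condition at the prescribed order is exact, or conservative by only a bounded factor. This supports the use of local methods such as [2] when the order is fixed. When the order may grow, the bands are disjoint and (R) holds, explicit weights recover the performance of the best controller of order $k$ to any accuracy by convex optimization.
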